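\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}

\def\bop{\noindent {\bf Proof.}\ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\Id{{\rm Id}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\def\cA{{\mathcal A}}
\def\bR{{\mathbb R}}
\def\vt{\vartheta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Theoretical Limits of Cell-Based Bounds\\ on the Robustness of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent lower bound on the robustness of ReLU networks to random perturbations applies to inputs
that lie far from the faces of the convex cells induced by the network. We determine how far from
these faces typical inputs can be when the network has to classify standard Gaussian vectors in
$\bR^d$ by their norm. Over all networks of polynomial size, with any depth and any weights, the
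best achievable distance is $1/d$, up to a polylogarithmic factor. Inputs that are substantially
farther from the faces are classified essentially at chance level. Consequently, an argument that
keeps the perturbed input in its cell can cover most inputs only for perturbations of size up to
about $d^{-1/2}$, although every accurate classifier tolerates perturbations of size proportional
to $d^{1/4}$. The proof rests on a new inequality: a union of disjoint polyhedra, each with at most
$n$ faces, is almost independent of the Euclidean norm unless the entropy of the family is at least
of order $d/\ln^3 n$. A construction with one hidden layer shows that our estimate of the distance
is optimal up to a constant for networks of linear size, and that a logarithmic factor is needed for
larger ones.
\end{abstract}

\section{Introduction}

A guarantee that a classifier tolerates noise is useful only if it applies to the inputs that the
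classifier actually receives. Since the discovery of adversarial examples \cite{szal14}, several
guarantees have been derived from the piecewise-linear structure of ReLU networks. Such a network
divides $\bR^d$ into convex cells on which no unit changes its state, and a perturbation that stays
in a cell cannot change the output. K\r{u}rkov\'a \cite{ku26} used the fact that each cell of a
network with $n$ units has at most $n$ faces. She showed that a random perturbation of size $r$ is
likely to be harmless at every input whose distance from the union $H$ of all faces is well above
$r\sqrt{2\ln n/d}$. She also pointed out that the share of the remaining inputs depends on whether
$H$ is approximately space-filling. She expected that in applications it is not, so that this share
falls as $d$ grows.

The distance from $H$ has been studied for particular ways of choosing the weights. Hanin and
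Rolnick \cite{haro19} proved that the mean distance to the boundary of a linear region of a random
network is at least of order $1/n$, and observed the same order in trained networks. Croce,
Andriushchenko and Hein \cite{cral19} enlarged this distance by regularization in order to certify
robustness. These works leave open how large the distance can be for the best network that solves a
given task.

In this paper, we answer this question for the classification of Gaussian inputs by their norm.
Tasks of this type are standard test cases for robustness \cite{gial18} and for the role of depth
\cite{sash17}. For the largest distance from $H$ at which a network with $n$ units can keep $99\%$
of the inputs while classifying them correctly, we prove lower and upper bounds of orders
$$\min\Bigl\{\frac{\ln^{3/2}(n/d)}{d},\,d^{-1/4}\Bigr\}\qquad{\rm and}\qquad
\min\Bigl\{\frac{\ln^{7/2}(n/d)}{d},\,d^{-1/4}\Bigr\}.$$
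The upper bound holds for every depth and all weights. For networks of polynomial size and fixed
$r$, it is far below the distance required in \cite{ku26}. So on this task, accuracy forces $H$ to
be space-filling, although the two classes are separated by a sphere. The same obstacle applies to
every sharper estimate of the probability of staying in a cell.

It is known that a single polyhedron with few faces is very different from a ball. Rademacher and
Vempala \cite{rave08} bounded from below the variance of the squared norm of a uniform point in a
polytope with polynomially many facets. Closest to our work, De, Nadimpalli and Servedio
\cite{deal24} proved that the Gaussian integral of $d-\|x\|^2$ over an intersection of $n$
half-spaces is at most $O(\ln n)$. They deduced that $2^{\Omega(\sqrt d)}$ half-spaces are needed to
approximate the ball. We have to treat unions of exponentially many cells. An estimate that grows
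linearly with the entropy of the union would bound the distance from $H$ only by about $d^{-1/2}$.
We prove one that grows with the square root of the entropy, which gives the correct order $d^{-1}$.
Its discrete model is the inequality of O'Donnell and Servedio \cite{odse07} for decision trees and
subcube partitions of the Boolean cube. Their argument uses the independence of coordinates within a
subcube, which has no counterpart in a general polyhedron.

Our main tool is a map that carries a polyhedron onto a slightly dilated copy while moving each
point only within the span of a few normals of its faces. We bound the number of these normals by an
injection that expands volume. This step was suggested by Nazarov's use of disjoint normal
neighborhoods of faces \cite{na03} and by Razborov's encoding proof of the switching lemma
\cite{ra95}. We then use Stein's method \cite{st86} to pass to the distribution of the norm.

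Section~\ref{sec:prel} fixes notation and lists the known results that we use.
Section~\ref{sec:prob} formulates the problem, estimates the true robustness of accurate
classifiers, and constructs shallow networks with large cells. Section~\ref{sec:deep} proves the
inequality for polyhedra and derives from it our main results on deep networks.
Section~\ref{sec:disc} discusses the consequences and what remains open.

\section{Preliminaries} \label{sec:prel}

We write $\|x\|$ for the Euclidean norm and $p_V$ for the orthogonal projection onto a subspace $V$.
For a symmetric matrix, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator,
Frobenius and trace norms. The letter $K$ denotes positive absolute constants, whose values may
differ between occurrences.

A {\em network} $\cN$ consists of any number of hidden layers of units with the activation
$\rho(t)=\max\{t,0\}$, followed by one output unit with the activation $\vt$, where $\vt(t)=1$ for
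$t>0$ and $\vt(t)=0$ otherwise. We denote by $n$ the total number of units and by
$f_{\cN}:\bR^d\to\{0,1\}$ the input-output function. Two inputs belong to the same {\em cell} if the
same units have positive outputs on them. There are finitely many cells, each is an intersection of
at most $n$ open or closed half-spaces, and $f_{\cN}$ is constant on each of them
\cite[Theorem 4.1]{ku26}. Let $H$ be the union of the boundaries of the cells, and let $a(x)$ be the
distance of $x$ from $H$.

An {\em $n$-polyhedron} is a nonempty intersection of at most $n$ open half-spaces. If the interior
of a cell is the $n$-polyhedron $\{x \mid w_i\cdot x<b_i \mbox{ for all } i\}$ with $\|w_i\|=1$,
then on this interior $a(x)=\min_i(b_i-w_i\cdot x)$.

Let $\xi$ be uniform on the sphere of radius $r$ centered at $0$. The {\em local robustness} and the
{\em cell robustness} at $x$ are
$$\cR(f,x,r):=\P[f(x+\xi)=f(x)],\qquad
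\cR_0(\cN,x,r):=\P[\,x+\xi \mbox{ lies in the cell of } x\,].$$
The proof of \cite[Theorem 4.2]{ku26} shows that for $x\notin H$,
\begin{equation}
\cR(f_{\cN},x,r)\ \geq\ \cR_0(\cN,x,r)\ \geq\ 1-n\,e^{-\frac{a(x)^2d}{2r^2}}.
\label{eq:ku}
\end{equation}

Throughout, $X$ is a standard Gaussian vector in $\bR^d$ and $\gamma$ is its distribution. We denote
by $G$ a standard normal variable and by $\phi$ its density. We use three classical results.
\begin{itemize}
\item {\em Log-concavity} \cite{pr71}: for nonempty convex sets $A,B$ and $0<\sigma<1$,
$\gamma((1-\sigma)A+\sigma B)\geq\gamma(A)^{1-\sigma}\gamma(B)^{\sigma}$.
\item {\em \v{S}id\'ak's inequality} \cite{si67}: for unit vectors $w_1,\dots,w_n$,
$\P[\max_i|w_i\cdot X|\leq\theta]\geq\P[|G|\leq\theta]^n$.
\item The {\em Brascamp--Lieb inequality} \cite{brli76}: conditioned on a convex set of positive
measure, $X$ has covariance matrix at most the identity $\Id$.
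\end{itemize}
For a set $C$ of positive measure, Jensen's inequality gives
\begin{equation}
\int_C F\,d\gamma\ \leq\ \gamma(C)\,\ln\frac{\int_C e^F d\gamma}{\gamma(C)}.
\label{eq:jensen}
\end{equation}
Let $m_C:=\E[X\mid X\in C]$. The choice $F(x)=m_C\cdot x$ shows that
$\|m_C\|^2\leq2\ln(1/\gamma(C))$. So for convex $C$, the Brascamp--Lieb inequality yields
\begin{equation}
\int_C(\|x\|^2-d)\,d\gamma\ \leq\ \gamma(C)\|m_C\|^2\ \leq\ 2\gamma(C)\ln\frac1{\gamma(C)}.
\label{eq:bary}
\end{equation}

Let $\chi$ be the density of $\|X\|$ and $R_d$ its median. We use the standard estimates
$\chi\leq1$, $\sqrt d/2\leq R_d\leq\sqrt d$, and $\P[\,|\|X\|-R_d|>t\,]\leq e^{-t^2/2}$. Since
$(u\chi(u))'=(d-u^2)\chi(u)$, we have
\begin{equation}
u\chi(u)=\int_{\|x\|\leq u}(d-\|x\|^2)\,d\gamma=\int_{\|x\|>u}(\|x\|^2-d)\,d\gamma.
\label{eq:chi}
\end{equation}
By Stirling's formula,
\begin{equation}
\tfrac12\,\E\bigl|\|X\|^2-d\bigr|=\sqrt d\,\chi(\sqrt d)\geq\sqrt{d/\pi}\;e^{-1/(6d)}\geq0.47\sqrt d.
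\label{eq:stirling}
\end{equation}

\section{Probabilistic approach to the size of cells} \label{sec:prob}

The bound (\ref{eq:ku}) is of use at inputs that are correctly classified and far from $H$. For a
task $g:\bR^d\to\{0,1\}$, we therefore define the {\em accuracy at distance $\delta$} as
$$\cA(\cN,g,\delta):=\P[\,f_{\cN}(X)=g(X)\ \mbox{ and }\ a(X)>\delta\,].$$
Our main example is the task
$$g_d(x):=\vt(\|x\|-R_d),$$
whose two classes have probability $1/2$. Let $a^*(n,d)$ be the supremum of those $\delta$ for which
some network with at most $n$ units satisfies $\cA(\cN,g_d,\delta)\geq0.99$.

We first note that the task itself is insensitive to noise, and that every accurate classifier
inherits this property.

\begin{theorem}
For every $\varepsilon>0$ there is $c>0$ such that for all $d$, all measurable $f:\bR^d\to\{0,1\}$
with $\P[f(X)\neq g_d(X)]\leq\varepsilon$, and all $r\leq c\,d^{1/4}$,
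$$\E\,\cR(f,X,r)\geq1-3\varepsilon.$$
\label{th:true}
\end{theorem}

\bop
Let $c\leq1$. The density of $X+\xi$ with respect to $\gamma$ is $\E\,e^{\xi\cdot x-r^2/2}$. Its
square has integral $\E\,e^{\xi\cdot\xi'}\leq e^{r^4/(2d)}\leq1+c^4$, where $\xi'$ is an independent
copy of $\xi$. Here we used that the even moments of a coordinate of a uniform unit vector are at
most those of $G/\sqrt d$. By the Cauchy--Schwarz inequality,
$\P[f(X+\xi)\neq g_d(X+\xi)]\leq\varepsilon+c^2$.

Next, $\E\bigl|\|X+\xi\|^2-\|X\|^2\bigr|\leq2r+r^2\leq3c\sqrt d$, while
$\P\bigl[|\|X\|^2-R_d^2|\leq\sqrt{cd}\,\bigr]\leq4\sqrt c$. By Markov's inequality,
$\P[g_d(X+\xi)\neq g_d(X)]\leq7\sqrt c$. Thus
$\P[f(X+\xi)\neq f(X)]\leq2\varepsilon+c^2+7\sqrt c$, and it suffices to take $c$ small.
\eop

To recover this level of robustness from (\ref{eq:ku}), one would need $a(X)$ to be at least of
order $d^{-1/4}$. The next theorem shows what can be achieved with one hidden layer. It combines the
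approximation of a ball by an average of random units \cite{chba00} with the use of random
hyperplanes far from the origin \cite{na03,deal24}.

\begin{theorem}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that for all $d\geq1/c$ and $n\geq d/c$, some
network $\cN$ with one hidden layer and at most $n$ units satisfies
$\cA(\cN,g_d,\delta)\geq1-\varepsilon$ with
$$\delta=c\,\min\Bigl\{\frac{\ln^{3/2}(n/d)}{d},\ d^{-1/4}\Bigr\}.$$
\label{th:shallow}
\end{theorem}

\bop
Define $b\geq1$ by $b^2=\min\{\ln(n/d),\sqrt d\}$, so that $\delta=cb^3/d\leq c/b$. For a constant
$B\geq1$ chosen below, put
$$k=\Bigl\lceil\frac{Bd}{b^3\phi(b)}\Bigr\rceil,\qquad
\kappa=k\phi(b)\in\Bigl[\frac{Bd}{b^3},\frac{2Bd}{b^3}\Bigr].$$
Then $k+1\leq5Bd\,e^{b^2/2}\leq5B\sqrt{nd}\leq n$ when $c\leq1/(25B^2)$. Let $w_1,\dots,w_k$ be
independent copies of $X/R_d$. Consider the network computing $\vt(F(x))$, where
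$$F(x)=\sum_{i=1}^k\rho(w_i\cdot x-b)-kM(1),\qquad M(\tau)=\E\,\rho(\tau G-b).$$

Choose $T=T(\varepsilon)$ so that $1/T\leq|\|X\|-R_d|\leq T$ with probability at least
$1-\varepsilon/5$, and fix an input $x$ satisfying these inequalities. Below, $d$ is large, and the
constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\varepsilon$ but not on $B$ or $c$. The
variables $w_i\cdot x$ are independent copies of $\tau G$, where $\tau=\|x\|/R_d$ and
$$\frac1{T\sqrt d}\leq|\tau-1|\leq\frac{2T}{\sqrt d}.$$
Since $b^2\leq\sqrt d$, the value $\phi(t/\tau')$ is within a constant factor of $\phi(b)$ whenever
$|t-b|\leq2/b$ and $\tau'$ lies between $1$ and $\tau$. We also have $M'(\tau')=\phi(b/\tau')$ and
$\int_0^\infty s^j\phi(t+s)\,ds\leq j!\,\phi(t)/t^{j+1}$ for $t>0$. These facts give four estimates
over the choice of the weights.

(a) The mean of $F(x)$ has the sign of $\tau-1$ and absolute value $\Omega(\kappa/\sqrt d)$. Its
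variance is $O(\kappa/b^3)$. By Chebyshev's inequality, $x$ is classified correctly and
$|F(x)|=\Omega(\kappa/\sqrt d)$, except with probability $O(d/(\kappa b^3))=O(1/B)$.

(b) All $\|w_i\|$ are at most $2$, except with probability $ke^{-d/8}\leq5Bd\,e^{\sqrt d/2-d/8}$.

(c) All $|w_i\cdot x-b|$ exceed $2\delta$, except with probability $O(\kappa\delta)=O(Bc)$.

(d) The expected number of indices with $w_i\cdot x>b$ is $O(\kappa/b)$. By Markov's inequality,
their number is $O(\kappa/b)$, except with probability $\varepsilon/5$.

Choose first $B$ large and then $c$ small, so that each exceptional probability is at most
$\varepsilon/5$. Outside these exceptions, (b) and (c) show that $x$ is farther than $\delta$ from
the hyperplanes of all hidden units. By (b) and (d), $\|\nabla F(x)\|=O(\kappa/b)$. If this gradient
is nonzero, the output unit adds to the description of the cell one hyperplane, at distance
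$|F(x)|/\|\nabla F(x)\|=\Omega(b/\sqrt d)$ from $x$. This exceeds $\delta$ for small $c$, because
$b/\sqrt d\geq b^3/d$. Hence the mean of $\cA(\cN,g_d,\delta)$ over the weights is at least
$1-\varepsilon$, and some choice of the weights attains it.
\eop

Theorem~\ref{th:shallow} shows that adding units can increase the distance from $H$, but the gain is
slow. The construction reaches the order $d^{-1/4}$ only with $e^{\Omega(\sqrt d)}$ units.

\section{Cells of deep ReLU networks} \label{sec:deep}

To show that no choice of depth or weights does much better, we compare a polyhedron with its
dilations. Let
$$C=\{x\in\bR^d\mid s_i(x)>0 \mbox{ for all } i\},\qquad s_i(x)=b_i-w_i\cdot x,$$
be an $n$-polyhedron, and let $1\leq\alpha\leq\beta$. For $x\in C$, let $v(x)$ be the shortest
vector $v$ satisfying
\begin{equation}
-\beta s_i(x)\ \leq\ b_i-w_i\cdot v\ \leq\ \alpha s_i(x)\qquad\mbox{for all } i.
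\label{eq:v}
\end{equation}
It exists and is unique, since the solutions form a closed convex set containing $x$. Near a face,
(\ref{eq:v}) forces $v(x)$ to have almost the same normal component as $x$.

By the Karush--Kuhn--Tucker conditions, a solution $v$ of (\ref{eq:v}) is the shortest one if and
only if
\begin{equation}
v=\sum_{i\in I}\lambda_iw_i-\sum_{j\in J}\lambda_jw_j\qquad\mbox{with nonnegative coefficients},
\label{eq:kkt}
\end{equation}
where the right inequality in (\ref{eq:v}) is an equality on $I$ and the left one is an equality on
$J$. The sets $I$ and $J$ are disjoint. By Carath\'eodory's theorem for cones, they can be chosen so
that the vectors $w_i$, $i\in I\cup J$, are linearly independent. Let $(I(x),J(x))$ be the first such
pair in a fixed ordering of all pairs, and let $V(x)$ be the span of these vectors. We put
$$Y(x):=\|p_{V(x)}x\|^2,\qquad Z(x):=\alpha|I(x)|-\beta|J(x)|-x\cdot v(x).$$

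For a fixed pair $(I,J)$, the equalities in (\ref{eq:v}) and the condition $v\in V$ determine $v$ as
an affine function of $x$. The pair is admissible on a set given by finitely many linear
inequalities. So $C$ splits into finitely many Borel pieces on which $(I,J)$ is constant and $v$ is
affine. The linear part $A$ of $v$ on a piece maps $\bR^d$ into $V$ and satisfies
\begin{equation}
w_i\cdot Ay=\alpha\,w_i\cdot y\quad(i\in I),\qquad w_j\cdot Ay=-\beta\,w_j\cdot y\quad(j\in J).
\label{eq:A}
\end{equation}
All changes of variables below are made piece by piece.

\begin{theorem}
With the above notation:\\
(i) $\|v(x)\|^2\leq x\cdot v(x)\leq Y(x)$ for all $x\in C$;\\
(ii) for $|t|\leq1/(2\beta)$, the map $x\mapsto x+tv(x)$ is a bijection of $C$ onto $(1+t)C$ with
Jacobian $(1+t\alpha)^{|I|}(1-t\beta)^{|J|}$;\\
(iii) for every set of indices $J_0$,
$$\int_{\{x\in C\,\mid\,J(x)=J_0\}}2^{|I|}\,e^{-3Y/(2\alpha)}\,d\gamma\ \leq\ 1.$$
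\label{th:map}
\end{theorem}

\bop
(i) As $v$ is the shortest vector of a convex set containing $x$, we have $v\cdot(x-v)\geq0$. As
$v\in V$, we get $\|v\|^2\leq x\cdot v\leq\sqrt Y\,\|v\|$, which gives the claim.

(ii) The set $(1+t)C$ is given by the inequalities $s_i^t(z):=(1+t)b_i-w_i\cdot z>0$. For any
vectors with $z=x+tv$, we have
\begin{equation}
s_i^t(z)=s_i(x)+t(b_i-w_i\cdot v).
\label{eq:slack}
\end{equation}
Hence (\ref{eq:v}) is equivalent, with the same cases of equality, to
\begin{equation}
-\frac{\beta}{1-t\beta}\,s_i^t(z)\ \leq\ b_i-w_i\cdot v\ \leq\ \frac{\alpha}{1+t\alpha}\,s_i^t(z)
\qquad\mbox{for all } i.
\label{eq:vz}
\end{equation}
The criterion (\ref{eq:kkt}) for the shortest solution is therefore the same for both systems.

Let $x\in C$ and $z=x+tv(x)$. By (\ref{eq:v}) and (\ref{eq:slack}), $s_i^t(z)\geq s_i(x)/2$, so
$z\in(1+t)C$. The vector $v(x)$ is the shortest solution of (\ref{eq:vz}), and so it is determined
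by $z$. Thus the map is injective.

Conversely, let $z\in(1+t)C$. The system (\ref{eq:vz}) has the solution $z/(1+t)$. Let $v$ be its
shortest solution and $x=z-tv$. Then (\ref{eq:v}) holds, which forces $s_i(x)\geq0$. If $s_i(x)=0$,
then (\ref{eq:v}) and (\ref{eq:slack}) give $s_i^t(z)=0$, which is impossible. So $x\in C$ and
$v=v(x)$.

By (\ref{eq:A}), the nonzero eigenvalues of $A$ are $\alpha$ and $-\beta$, with multiplicities $|I|$
and $|J|$. This gives the Jacobian.

(iii) Let $V_0$ be the span of the vectors $w_j$, $j\in J_0$. On the set where $J(x)=J_0$, define
$$\Phi(x)=x+\frac1\alpha\,p_{V_0^\perp}v(x).$$
We claim that $\Phi$ is injective. Let $\Phi(x)=\Phi(x')$ and $\Delta=v(x)-v(x')$. Then
$x-x'\in V_0^\perp$, so $s_j(x)=s_j(x')$ for $j\in J_0$. The equalities in (\ref{eq:v}) for these
indices give $\Delta\in V_0^\perp$. Therefore $\alpha(x-x')=-\Delta$. For $i\in I(x)$, the right
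inequality in (\ref{eq:v}) is an equality at $x$ and holds at $x'$. By subtraction,
$$w_i\cdot\Delta\ \leq\ \alpha\,w_i\cdot(x-x')=-w_i\cdot\Delta .$$
So $w_i\cdot\Delta\leq0$, and (\ref{eq:kkt}) gives $v(x)\cdot\Delta\leq0$. Exchanging $x$ and $x'$
gives $v(x')\cdot\Delta\geq0$. Hence $\|\Delta\|^2\leq0$, and $x=x'$.

The operator $p_{V_0^\perp}A$ maps $\bR^d$ into $V\cap V_0^\perp$, a subspace of dimension $|I|$. By
(\ref{eq:A}), it acts on this subspace as multiplication by $\alpha$. So $\Phi$ has Jacobian
$2^{|I|}$. By (i), $p_{V_0^\perp}v$ is a vector of $V$ of length at most $\sqrt Y$, and thus
$\|\Phi(x)\|^2-\|x\|^2\leq3Y/\alpha$. The integral in (iii) is therefore at most the Gaussian
measure of the image of $\Phi$.
\eop

Part (iii) bounds the typical size of $I$ in terms of the size of $J$. Part (ii) will show that $J$
is much smaller than $I$ when $\beta$ is much larger than $\alpha$. Together they bound both sets,
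which is the key step in the next theorem.

\begin{theorem}
Let $U\subset\bR^d$ be the union of a finite family of pairwise disjoint $n$-polyhedra $C$, and let
$$h\geq\max\Bigl\{1,\ \sum_C\gamma(C)\ln\frac1{\gamma(C)}\Bigr\},\qquad
\Lambda\geq\max\Bigl\{1,\ \ln\frac nh\Bigr\}.$$
Then\\
(i) for every measurable $g:[0,\infty)\to[0,1]$,
$$\Bigl|\int_Ug(\|x\|)\,d\gamma-\gamma(U)\,\E\,g(\|X\|)\Bigr|\ \leq\ K\sqrt{\frac{h\Lambda^3}{d}}\,;$$
(ii) $\ \bigl\|\int_U(xx^T-\Id)\,d\gamma\bigr\|_*\leq K\sqrt{h\Lambda^3}$.
\label{th:poly}
\end{theorem}

\bop
We apply the above construction to each $C$ with
$$\alpha=100\Lambda,\qquad\beta=1000\Lambda^2.$$
We write $\langle F\rangle=\int_UF\,d\gamma$, $\ N_I=\langle|I|\rangle$, and $N_J=\langle|J|\rangle$.

\medskip\noindent{\em Step 1: an identity.}
Let $\psi\in C^1(0,\infty)$ be such that $\psi(u)$ and $u\psi'(u)$ are bounded, and let
$\Psi(z)=\psi(\|z\|)e^{-\|z\|^2/2}$. We compute the integral of $\Psi$ over $(1+t)C$ by scaling and
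by Theorem~\ref{th:map}(ii):
$$\int_C\Psi((1+t)x)(1+t)^d\,dx=\int_C\Psi(x+tv)(1+t\alpha)^{|I|}(1-t\beta)^{|J|}\,dx .$$
Since $\|v\|\leq\|x\|$, the derivatives in $t$ of both integrands are dominated by a multiple of
$(1+\|x\|^2)e^{-\|x\|^2/8}$. We differentiate at $t=0$ and sum over $C$. With $u=\|x\|$, this gives
\begin{equation}
\bigl\langle\,u\psi'(u)+(d-u^2)\psi(u)\,\bigr\rangle
=\Bigl\langle\,Z\psi(u)+\frac{x\cdot v}{u}\,\psi'(u)\Bigr\rangle .
\label{eq:stein}
\end{equation}
For $\psi=1$ we get $\langle Z\rangle=\langle d-\|x\|^2\rangle$, which is at least $-2h$ by
(\ref{eq:bary}). As $x\cdot v\geq0$, it follows that $\beta N_J\leq\alpha N_I+2h$. Thus
\begin{equation}
N_J\ \leq\ \Lambda N_J\ \leq\ 0.1\,N_I+0.002\,h.
\label{eq:J}
\end{equation}

\medskip\noindent{\em Step 2: the sets $I$ and $J$ are small.}
By (\ref{eq:jensen}), if $\int_Ce^Fd\gamma\leq e^h$ for every $C$, then $\langle F\rangle\leq2h$. We
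use this twice, together with
$$\sum_{S\subseteq\{1,\dots,n\}}e^{-\Lambda|S|}=(1+e^{-\Lambda})^n\leq e^h.$$
For a fixed subspace $V$, $\E\,e^{\|p_VX\|^2/4}=2^{\dim V/2}\leq e^{\Lambda\dim V}$. Summing over
the possible sets $I\cup J$, we see that $F=Y/4-2\Lambda(|I|+|J|)$ is admissible. Hence
\begin{equation}
\langle Y\rangle\leq8\Lambda(N_I+N_J)+8h.
\label{eq:Y}
\end{equation}
Summing Theorem~\ref{th:map}(iii) over $J_0$ with the weights $e^{-\Lambda|J_0|}$, we see that
$F=|I|\ln2-3Y/(2\alpha)-\Lambda|J|$ is admissible too. With (\ref{eq:J}) and (\ref{eq:Y}), this gives
$$N_I\ln2\ \leq\ 0.12\,(N_I+N_J+h)+\Lambda N_J+2h\ \leq\ 0.232\,N_I+2.13\,h.$$
Consequently
\begin{equation}
N_I\leq5h,\qquad N_J\leq h/\Lambda,\qquad\langle Y\rangle\leq56\,h\Lambda.
\label{eq:small}
\end{equation}

\medskip\noindent{\em Step 3: the terms of $Z$ nearly cancel.}
We show that
\begin{equation}
\langle|Z|\rangle\leq5000\sqrt{h\Lambda^3}.
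\label{eq:Z}
\end{equation}
By (\ref{eq:small}), $\langle|Z|\rangle\leq\alpha N_I+\beta N_J+\langle Y\rangle\leq1556\,h\Lambda$,
which suffices if $h\leq\Lambda$. If $h>\Lambda$, put
$$t=\frac1{2000\sqrt{h\Lambda^3}}\leq\frac1{2\beta},\qquad W=\alpha^2|I|+\beta^2|J|+\frac Y2.$$
By (\ref{eq:small}), $\langle W\rangle\leq2\cdot10^6h\Lambda^3$, so $t^2\langle W\rangle\leq1/2$.
For either choice of sign, the sets $(1\pm t)C$ are pairwise disjoint. Theorem~\ref{th:map} and the
inequality $\ln(1+s)\geq s-s^2$ for $|s|\leq1/2$ give
$$1\ \geq\ \sum_C\gamma((1\pm t)C)
=\Bigl\langle(1\pm t\alpha)^{|I|}(1\mp t\beta)^{|J|}e^{\mp t\,x\cdot v-t^2\|v\|^2/2}\Bigr\rangle
\ \geq\ \bigl\langle e^{\pm tZ-t^2W}\bigr\rangle .$$
Adding the two inequalities and using $s\leq e^s$, we obtain $\langle t|Z|-t^2W\rangle\leq2$. This
proves (\ref{eq:Z}).

\medskip\noindent{\em Step 4: proof of (i).}
By approximation in $L^1$, we may assume that $g$ is continuous. Let $\bar g=\E\,g(\|X\|)$ and
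$$\psi(u)=\frac1{u\chi(u)}\int_0^u(g(s)-\bar g)\chi(s)\,ds.$$
Then $u\psi'(u)+(d-u^2)\psi(u)=g(u)-\bar g$. The absolute value of the integral is at most
$\min\{\P[\|X\|\leq u],\P[\|X\|>u]\}$. For $u^2\leq d$, it follows from (\ref{eq:chi}) that
$$\frac1{|\psi(u)|}\ \geq\ \E\bigl[\,d-\|X\|^2\bigm|\|X\|\leq u\,\bigr]\ \geq\
\max\{|d-u^2|,\ 0.47\sqrt d\}.$$
For the second term of the maximum, we used (\ref{eq:stirling}) and the fact that the conditional
expectation decreases in $u$. For $u^2\geq d$, the same bound follows by conditioning on $\|X\|>u$.
Hence $|\psi|\leq3/\sqrt d$ and $|u\psi'(u)|\leq2$.

Since $Y\leq\|x\|^2$ and $\P[\|X\|^2<d/2]\leq8/d$, the identity (\ref{eq:stein}) gives
$$|\langle g-\bar g\rangle|\ \leq\ \frac{3\langle|Z|\rangle}{\sqrt d}
+2\Bigl\langle\frac Y{\|x\|^2}\Bigr\rangle
\ \leq\ \frac{3\langle|Z|\rangle}{\sqrt d}+\frac{4\langle Y\rangle+16}{d}.$$
If $h\Lambda^3\leq d$, then (i) follows from (\ref{eq:small}) and (\ref{eq:Z}). Otherwise (i) is
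trivial.

\medskip\noindent{\em Step 5: proof of (ii).}
By Steps 1 and 3, $|\langle\|x\|^2-d\rangle|\leq5000\sqrt{h\Lambda^3}$ in every dimension. Let $L$
be a nonzero subspace and $y\in L^\perp$. The nonempty sections $\{z\in L\mid y+z\in C\}$ are
disjoint $n$-polyhedra in $L$. Let $h_y$ be the sum of $q\ln(1/q)$ over their Gaussian measures $q$.
By concavity of $q\ln(1/q)$, the Gaussian mean of $h_y$ is at most $h$. We apply the preceding
estimate in $L$, with $h+h_y$ in place of $h$, and integrate over $y$. This gives
$$\bigl|\langle\|p_Lx\|^2-\dim L\rangle\bigr|\leq5000\sqrt{2h\Lambda^3}.$$
The trace norm in (ii) is the sum of at most two such terms. They correspond to the spans of the
eigenvectors with positive and with negative eigenvalues.
\eop

Theorem~\ref{th:poly} says that the cell containing $X$ reveals almost nothing about $\|X\|$ unless
the partition has entropy nearly proportional to $d$. Our main theorem follows by showing that the
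points far from $H$ contribute little entropy.

\begin{theorem}
Let $\cN$ be a network with $n$ units, of any depth and with any parameters. Let $0<\delta\leq1$ and
$\Lambda=\ln(e+n\delta)$. Then
\begin{equation}
\Bigl|\,\cA(\cN,g_d,\delta)-\frac12\,\P[a(X)>\delta]\,\Bigr|\ \leq\
\frac{K\Lambda^{7/4}}{\sqrt{\delta d}}.
\label{eq:main}
\end{equation}
Moreover, for $y\in\{0,1\}$, the set $U_y=\{x\mid a(x)>\delta,\ f_{\cN}(x)=y\}$ satisfies
\begin{equation}
\Bigl\|\int_{U_y}(xx^T-\Id)\,d\gamma\Bigr\|_*\ \leq\ \frac{K\Lambda^{7/4}}{\sqrt\delta}.
\label{eq:trace}
\end{equation}
\label{th:deep}
\end{theorem}

\bop
Let $D=\{x\mid w_i\cdot x<b_i \mbox{ for all } i\}$, with $\|w_i\|=1$, be the interior of a cell.
Its points with $a(x)>\delta$ form the set
$$C_D=\{x\mid w_i\cdot x<b_i-\delta \mbox{ for all } i\}.$$
We discard the cells for which $C_D$ is empty. The remaining sets $C_D$ are disjoint $n$-polyhedra,
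and each $U_y$ is a union of some of them.

Let $\theta=\sqrt{2\Lambda}$ and $Q_D=\{x\mid|w_i\cdot x|\leq\theta \mbox{ for all } i\}$. Since
$\P[|G|>\theta]\leq e^{-\Lambda}\leq1/e$, \v{S}id\'ak's inequality gives
$$\gamma(Q_D)\geq(1-e^{-\Lambda})^n\geq e^{-2ne^{-\Lambda}}\geq e^{-2/\delta}.$$
We have $C_D+(\delta/\theta)Q_D\subseteq D$. With $\sigma=\delta/(\delta+\theta)$, this means that
$(1-\sigma)C_D+\sigma Q_D\subseteq(1-\sigma)D$. By log-concavity,
$$\gamma(C_D)^{1-\sigma}\leq e^{2\sigma/\delta}\,\gamma((1-\sigma)D)
\leq e^{\sqrt2}\,\gamma((1-\sigma)D).$$
The sets $(1-\sigma)D$ are disjoint, and $q\ln(1/q)\leq q^{1-\sigma}/(e\sigma)$. Therefore
$$\sum_D\gamma(C_D)\ln\frac1{\gamma(C_D)}\ \leq\ e^{\sqrt2-1}\Bigl(1+\frac\theta\delta\Bigr)
\ \leq\ \frac{4\sqrt\Lambda}{\delta}=:h.$$
As $h\geq1$ and $n/h\leq e^\Lambda$, Theorem~\ref{th:poly} applies to $U_0$ and $U_1$, with
$\sqrt{h\Lambda^3}=2\Lambda^{7/4}/\sqrt\delta$. Its part (ii) gives (\ref{eq:trace}). Its part (i)
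gives (\ref{eq:main}), because $\E\,g_d(X)=1/2$ and
$$\cA(\cN,g_d,\delta)=\int_{U_1}g_d\,d\gamma+\int_{U_0}(1-g_d)\,d\gamma .$$
\eop

Thus when $\delta$ is much larger than $\Lambda^{7/2}/d$, the inputs farther than $\delta$ from $H$
split into correctly and incorrectly classified ones of almost equal probability. In particular, a
network with error probability at most $\varepsilon$ on $g_d$ satisfies
\begin{equation}
\P[a(X)>\delta]\ \leq\ 2\varepsilon+\frac{K\Lambda^{7/4}}{\sqrt{\delta d}}.
\label{eq:fill}
\end{equation}
We can now show that the shallow networks of Theorem~\ref{th:shallow} are nearly optimal.

\begin{corollary}
There are absolute constants $c,K>0$ such that for all $d\geq K$ and $n\geq Kd$,
$$c\,\min\Bigl\{\frac{\ln^{3/2}(n/d)}{d},\,d^{-1/4}\Bigr\}\ \leq\ a^*(n,d)\ \leq\
K\min\Bigl\{\frac{\ln^{7/2}(n/d)}{d},\,d^{-1/4}\Bigr\}.$$
\label{co:two}
\end{corollary}

\bop
The lower bound is Theorem~\ref{th:shallow}. For the upper bound, let
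$\cA(\cN,g_d,\delta)\geq0.99$, and assume first that $\delta\leq1$. We use the notation of the
preceding proof.

For $C=C_D$, let $z$ be a vector of length $\delta$ with $z\cdot m_C=\delta\|m_C\|$. Then
$C-z\subseteq D$, so by Jensen's inequality
$$\gamma(D)\ \geq\ \int_Ce^{z\cdot x-\delta^2/2}\,d\gamma\ \geq\ \gamma(C)\,e^{\delta\|m_C\|-1/2}
\ \geq\ \tfrac12\,\gamma(C)\,\delta^2\|m_C\|^2.$$
By (\ref{eq:bary}), $\int_{U_1}(\|x\|^2-d)\,d\gamma\leq2/\delta^2$. On the other hand,
(\ref{eq:stirling}) gives
$$\E\bigl[g_d(X)(\|X\|^2-d)\bigr]=\tfrac12\,\E\bigl|\|X\|^2-R_d^2\bigr|
\geq\tfrac14\,\E\bigl|\|X\|^2-d\bigr|\geq0.235\sqrt d.$$
The indicator of $U_1$ differs from $g_d$ with probability at most $0.01$, and $\|X\|^2$ has
variance $2d$. By the Cauchy--Schwarz inequality, $2/\delta^2\geq(0.235-\sqrt{0.02})\sqrt d$. Hence
$\delta\leq5d^{-1/4}$. For $d>625$ this excludes $\delta=1$, and so by monotonicity it also excludes
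all $\delta>1$.

Finally, by (\ref{eq:main}), the number $s=\delta d$ satisfies
$$s\leq K\ln^{7/2}(e+sn/d)\leq K\bigl(\ln(n/d)+\ln(e+s)\bigr)^{7/2}.$$
This implies $s\leq K\ln^{7/2}(n/d)$, with a larger constant.
\eop

The two bounds agree up to a constant when $n=O(d)$ and when $n\geq e^{\Omega(\sqrt d)}$. The next
corollary shows that the resulting limitation of (\ref{eq:ku}) cannot be removed by a better
estimate of $\cR_0$.

\begin{corollary}
Let $d\geq3$, and let $\cN$ be a network with $n$ units and
$\P[f_{\cN}(X)\neq g_d(X)]\leq\varepsilon$. Then for $0<r\leq2\sqrt d$,
$$\P\Bigl[\cR_0(\cN,X,r)\geq\frac34\Bigr]\ \leq\
2\varepsilon+K\Bigl(\frac{\ln^{7/2}(e+n)}{r\sqrt d}\Bigr)^{1/2}.$$
\label{co:cell}
\end{corollary}

\bop
Let $\delta=r/(2\sqrt d)$. If $a(x)\leq\delta$, then the cell of $x$ lies in a closed half-space
whose boundary is within distance $\delta$ of $x$. A coordinate of $\xi/r$ has density at most
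$\sqrt{d/(2\pi)}$. So $\cR_0(\cN,x,r)\leq1/2+1/(2\sqrt{2\pi})<3/4$, and the claim follows from
(\ref{eq:fill}).
\eop

For example, let $n\leq d^k$ with $k$ fixed, and let $r>0$ be fixed. As $d$ grows, the cell
robustness is below $3/4$ on all but a fraction $2\varepsilon+o(1)$ of the inputs. By
Theorem~\ref{th:true}, the mean local robustness of the same networks is at least $1-3\varepsilon$,
even for $r=c\,d^{1/4}$.

Rotational symmetry of the task is not needed for the phenomenon.

\begin{corollary}
Let $g:\bR^d\to\{0,1\}$ be measurable, with $B:=\E[g(X)(XX^T-\Id)]\neq0$. If a network with $n$
units satisfies $\cA(\cN,g,\delta)\geq1-\|B\|_F^2/8$ for some $\delta\in(0,1]$, then
$$\delta\ \leq\ K\,\ln^{7/2}(e+n\delta)\,\frac{\|B\|_{\rm op}^2}{\|B\|_F^4}.$$
\label{co:general}
\end{corollary}

\bop
The polynomial $q(x)=x^TBx-{\rm tr}\,B$ satisfies $\E[g(X)q(X)]=\|B\|_F^2$ and
$\E\,q(X)^2=2\|B\|_F^2$. The indicator of $U_1$ differs from $g$ with probability at most
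$\|B\|_F^2/8$. By the Cauchy--Schwarz inequality, $\int_{U_1}q\,d\gamma\geq\|B\|_F^2/2$. By
(\ref{eq:trace}), this integral is at most $K\|B\|_{\rm op}\Lambda^{7/4}/\sqrt\delta$.
\eop

For instance, let $d$ be even, and let $g$ indicate which of the two halves of the input vector has
the larger norm. Then all eigenvalues of $B$ have absolute value of order $d^{-1/2}$, and the bound
is again $1/d$ up to a polylogarithmic factor.

\section{Conclusion} \label{sec:disc}

We estimated how far from the faces of its cells a ReLU network can keep Gaussian inputs while
classifying them by their norm. For networks of polynomial size, the best distance is $1/d$ up to a
polylogarithmic factor, and one hidden layer attains it to within such a factor. Accordingly, the
largest perturbation for which cell robustness can be high at most inputs is $d^{-1/2}$ up to a
polylogarithmic factor. The bound (\ref{eq:ku}) reaches this size on the networks of
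Theorem~\ref{th:shallow}, and by Corollary~\ref{co:cell} no other network or estimate of $\cR_0$
does substantially better. Perturbations larger by a factor of about $d^{3/4}$ are in fact
tolerated, so a proof of this tolerance has to allow them to cross faces.

We were motivated by the expectation in \cite{ku26} that the share of inputs close to $H$ decreases
with the dimension. For the tasks considered here, every network of polynomial size with vanishing
error has almost all inputs in the neighborhood of $H$ on which (\ref{eq:ku}) is vacuous. This does
not make these inputs vulnerable, and it is not a claim about any particular real data set. The only
property of networks used in Section~\ref{sec:deep} is the one that also underlies (\ref{eq:ku}):
the classifier is constant on the cells of a finite convex partition with at most $n$ faces per
cell. So our upper bounds remain valid if cells are merged or redrawn, with $n$ replaced by the
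largest number of faces of the new convex cells.

We have not determined the exact power of the logarithm in Corollary~\ref{co:two}, which lies
between $3/2$ and $7/2$. Replacing $\Lambda^3$ by $\Lambda$ in Theorem~\ref{th:poly} would show that
it is $3/2$. The extension to input distributions other than the Gaussian also remains open.

\end{document}
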